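\documentclass[lettersize,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\def\R{\mathbb{R}}
\def\T{\mathsf{T}}
\def\eps{\varepsilon}
\def\V{\mathcal{V}}
\def\B{\mathcal{B}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Global Linear Convergence of Iteratively Reweighted Least Squares With Perturbed Sparse and Low-Rank Analysis Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work we analyze the Iteratively Reweighted Least Squares (IRLS) method of Koshelev and Lefkimmiatis for image reconstruction with weighted $\ell_p^p$ and Schatten $\mathcal S_p^p$ analysis priors, $0<p\le1$. Their rate is local, requires a positive definite Hessian at the limit, and can deteriorate polynomially with the smoothing constant $\gamma$. We prove that after an arbitrarily small random perturbation of the prior, the same algorithm obeys a non-asymptotic linear bound from every initial point. No convexity, null space property or Hessian condition is assumed. For sparse priors only the weights are perturbed. Apart from an explicit and unavoidable factor caused by the proximal term, the rate is then independent of the forward operator, the regularization operator, the measurements and $\gamma$. In particular, the cost of reaching a given gradient tolerance is logarithmic in both the tolerance and $\gamma$. For low-rank priors the regularization operator is perturbed, and $O(\gamma^{p/2-1})$ iterations per digit suffice. We show that this order is optimal, as is the dependence of the sparse bound on the size of the perturbation and on the failure probability. Our global constants depend on the dimensions in a non-explicit way. For the $\ell_1$ prior we also give an explicit asymptotic bound, which is linear in the number of features.
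\end{abstract}

\begin{IEEEkeywords}
IRLS, Analysis Priors, Majorization-Minimization, Global Linear Convergence, Smoothed Analysis, O-minimal Structures
\end{IEEEkeywords}

\section{Introduction}
Deblurring, super-resolution and demosaicking all ask for an image that the measurements do not determine in a stable way. A common remedy is to penalize the responses of a bank of filters, so that they become sparse or form matrices of low rank. IRLS minimizes the resulting objective through a sequence of linear systems. The penalty is smoothed by a small constant $\gamma>0$, and the weights in these systems can be as large as $\gamma^{p/2-1}$. It is therefore important to know how many systems must be solved when $\gamma$ is small and the operators are badly conditioned.

Existing answers fall into three groups. For convex penalties, IRLS is also known as the lagged diffusivity or half-quadratic iteration. Its linear rates are expressed through the curvature of the objective and of its majorizer~\cite{Chan1999,Nikolova2005,Allain2006}, and sublinear bounds are also available~\cite{Beck2015}. For non-convex penalties, the Kurdyka--{\L}ojasiewicz inequality gives convergence of the iterates, at a speed governed by an exponent and a constant that depend on the instance~\cite{Kurdyka1998,Attouch2013,Ochs2015}. Finally, under null space or range space conditions and with decreasing smoothing, the local theory of~\cite{Daubechies2010} has been extended to global linear rates for basis pursuit~\cite{Kummerle2021}, robust regression~\cite{Peng2022} and nuclear norm minimization~\cite{Kummerle2026}. These last bounds are explicit in the dimension, but they concern $p=1$ and do not cover general pairs of forward and analysis operators.

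A different way to exclude bad instances is to perturb the problem. Generic linear perturbations remove degenerate critical points~\cite{Drusvyatskiy2016}, a fact used for damped reweighted methods in~\cite{Bai2024}. Such results give no uniform rate. Smoothed analysis~\cite{Spielman2004} asks for quantitative statements. It has recently been applied to continuous optimization under Wishart perturbations, with bounds that involve the smoothness constants of the objective~\cite{Cortild2026}.

Our starting point is the work of Koshelev and Lefkimmiatis~\cite{Koshelev2023}, who study a proximal IRLS method for learned priors introduced in~\cite{Lefkimmiatis2023}. Their Proposition~1 asserts convergence to a stationary point, together with a linear rate near a local minimizer. The rate is expressed through the smallest eigenvalue of the Hessian at that point, for which no lower bound is given. Here we leave their algorithm unchanged and strengthen this result as follows. \textbf{(1)} For sparse priors with slightly perturbed weights, we prove a global linear bound for every $0<p\le1$. Up to the proximal factor, its rate does not depend on the data or on $\gamma$. \textbf{(2)} For $p=1$ we bound the asymptotic rate with explicit constants. \textbf{(3)} For low-rank priors with a slightly perturbed operator, we prove a global linear bound that remains valid at repeated singular values, where the objective need not be differentiable. \textbf{(4)} We show that some perturbation is necessary and that the bounds are sharp in several of their parameters.

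\section{Problem Formulation and Image Recovery}
We absorb the noise level into the forward operator $A$ and the measurements $y$, and we minimize
\begin{equation}
J(x)=\tfrac12\|Ax-y\|^2+\phi(Gx),\qquad x\in\R^n,
\end{equation}
where $G$ is the regularization operator. Throughout, $0<p\le1$ and $\gamma>0$. We assume that $\ker A\cap\ker G=\{0\}$. This loses nothing, since the component of $x$ in this subspace neither affects $J$ nor is changed by the proximal iteration.

\subsection{Sparse and Low-Rank Priors}
In the \emph{sparse case}, $Gx$ consists of $N$ blocks $z_j=G_jx\in\R^d$, and
\begin{equation}
\phi=\sum_{j=1}^Nw_j\eta_j^p,\qquad \eta_j=(\|z_j\|^2+\gamma)^{1/2},\qquad \omega_j=pw_j\eta_j^{p-2},
\end{equation}
with $w_j>0$. The prior of~\cite{Koshelev2023} is the case $d=1$, while $d>1$ includes isotropic total variation. The weight matrix at $x$ is $W=\diag(\omega_1I_d,\dots,\omega_NI_d)$.

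In the \emph{low-rank case}, $Gx$ consists of $\ell$ matrices $Z_i\in\R^{c\times q}$, $c\le q$, with singular values $\sigma_{i1}\ge\dots\ge\sigma_{ic}$, and
\begin{equation}
\phi=\sum_{i,j}w_{ij}(\sigma_{ij}^2+\gamma)^{p/2},\qquad \omega_{ij}=pw_{ij}(\sigma_{ij}^2+\gamma)^{p/2-1},
\end{equation}
with $0<w_{i1}\le\dots\le w_{ic}$. A weight matrix $W$ at $x$ multiplies the $i$-th block from the left by $U_i\diag_j(\omega_{ij})U_i^\T$, where $U_i$ is orthogonal and $Z_iZ_i^\T=U_i\diag_j(\sigma_{ij}^2)U_i^\T$. At repeated singular values $W$ need not be unique, and we allow any choice.

\subsection{Recovery via Reweighted Least Squares}
The method rests on the following bound~\cite[Lemmas 1 and 2]{Koshelev2023}.

\begin{lemma}\label{lem:maj}
If $W$ is a weight matrix for the features $z$, then $\phi(z')\le\phi(z)+\frac12z'^\T Wz'-\frac12z^\T Wz$ for all $z'$.
\end{lemma}

With $S=A^\T A+G^\T WG$ and $g=Sx-A^\T y$, the lemma gives
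\begin{equation}\label{eq:maj}
J(x+u)\le J(x)+g^\T u+\tfrac12u^\T Su.
\end{equation}
Hence $g=\nabla J(x)$ wherever $J$ is differentiable. We call $x$ \emph{stationary} if $g=0$ for some weight matrix at $x$. For a proximal parameter $\delta\ge0$, the iteration of~\cite{Koshelev2023} is
\begin{equation}\label{eq:irls}
x^{k+1}=(S_k+\delta I)^{-1}(A^\T y+\delta x^k)=x^k-(S_k+\delta I)^{-1}g_k.
\end{equation}
We write $J_k=J(x^k)$ and $J_\infty=\lim_kJ_k$. By Eq.~\eqref{eq:maj},
\begin{equation}\label{eq:descent}
J_k-J_{k+1}\ge\tfrac12\Delta_k,\qquad\text{where}\quad\Delta_k=g_k^\T(S_k+\delta I)^{-1}g_k.
\end{equation}
On the compact set $\{J\le J_0\}$ every term of $\phi$ is at most $J_0$. On this set we thus have $\omega_-I\preceq W\preceq\omega_+I$, with $\omega_-=pw_{\min}^{2/p}J_0^{1-2/p}$ and $\omega_+=pw_{\max}\gamma^{p/2-1}$. We define
\begin{equation}
s=\lambda_{\min}(A^\T A+\omega_-G^\T G),\qquad \chi=1+\delta/s,\qquad L=\|A\|^2+\omega_+\|G\|^2+\delta.
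\end{equation}
Then $S_k\succeq sI$, $S_k+\delta I\preceq\chi S_k$ and $\|g_k\|^2\le L\Delta_k$. As $\gamma\to0$, the factor $\chi$ stays bounded, while $L$ grows like $\gamma^{p/2-1}$.

We first record what holds without any perturbation. A stationary point $x^*$ is \emph{regular} if $J$ is $C^2$ and $W$ is unique and continuous near $x^*$, and $H=\nabla^2J(x^*)\succ0$. At such a point we set $\mu=\lambda_{\min}((S(x^*)+\delta I)^{-1}H)$.

\begin{proposition}\label{prop:basic}
For both priors and every $x^0$:
\begin{enumerate}
\item The sequence in Eq.~\eqref{eq:irls} has finite length and converges to a stationary point $x^*$.
\item If $x^*$ is regular, then $J_{k+1}-J_\infty\le\big((1-\mu)^2+o(1)\big)(J_k-J_\infty)$.
\end{enumerate}
\end{proposition}

Both items follow from classical arguments~\cite{Kurdyka1998,Attouch2013,Allain2006}. We include the first because the proof in~\cite{Koshelev2023} infers convergence from $\|x^{k+1}-x^k\|\to0$ alone. In our notation, the rate stated there is
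\begin{equation}\label{eq:old}
\nu^{ub}=1-\frac{\lambda_{\min}(H)}{\|A\|^2+\sum_i\|G_i\|^2\|W_i(x^*)\|+\delta},
\end{equation}
where $i$ runs over blocks of features. The denominator is at least $\|S(x^*)+\delta I\|$, so $(1-\mu)^2\le(\nu^{ub})^2$. Squaring does not remove the main weaknesses of Eq.~\eqref{eq:old}, however. It says nothing about the time needed to approach $x^*$, and its numerator may vanish. Moreover, its denominator is of order $\gamma^{p/2-1}$ as soon as one feature or singular value is $O(\sqrt\gamma)$, which is exactly what the priors promote.

\section{Global Linear Convergence}
A run on a non-convex objective may linger near a saddle point and later accelerate. A global guarantee should therefore count all the iterations spent at each level of accuracy, whenever they occur.

\begin{definition}\label{def:halving}
A run has \emph{halving time at most $M$}, where $M\ge1$, if:
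\begin{enumerate}
\item[(a)] for every $\eps>0$, at most $M$ indices $k\ge0$ satisfy $\eps/2<\Delta_k\le\eps$;
\item[(b)] $J_{k+1}-J_\infty\le(1-1/M)(J_k-J_\infty)$ for all sufficiently large $k$.
\end{enumerate}
\end{definition}

Property (b) is the type of conclusion sought in~\cite{Koshelev2023}. It also gives R-linear convergence of the iterates, since $s\|x^{k+1}-x^k\|^2\le\Delta_k\le2(J_k-J_\infty)$. Property (a) is non-asymptotic. Because $\Delta_k\le2J_0$, it implies that
\begin{equation}\label{eq:count}
\min_{i\le k}\Delta_i\le2^{1-\lfloor k/M\rfloor}J_0,\qquad
\#\{k:\|g_k\|>\mathrm{tol}\}\le M\Big\lceil\log_2\frac{2LJ_0}{\mathrm{tol}^2}\Big\rceil
\end{equation}
for $0<\mathrm{tol}^2\le2LJ_0$. Up to normalization, $\|g_k\|\le\mathrm{tol}$ is the stopping test of~\cite{Koshelev2023}. Descent alone bounds the same count by $2LJ_0/\mathrm{tol}^2$, a quantity that now enters only through its logarithm.

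\subsection{Sparse Priors}
We fix arbitrary nominal weights $\bar w_j>0$, for instance the output of a network, and set
\begin{equation}\label{eq:model}
w_j=t_j\bar w_j,\qquad t_1,\dots,t_N\in[1,2]\ \text{independent, with densities at most }\kappa.
\end{equation}
Necessarily $\kappa\ge1$. If $t_j$ is uniform on $[1,1+1/\kappa]$, the relative change of the objective is at most $1/\kappa$ at every point. Our main result is the following. All proofs are given in the Appendix.

\begin{theorem}\label{thm:sparse}
There is a constant $C=C(n,N,d,p)$ with the following property. Let $A,G,y,\gamma,\bar w$ be arbitrary, let $0<\beta<1$, and draw $w$ as in Eq.~\eqref{eq:model}. With probability at least $1-\beta$, simultaneously for all $x^0\in\R^n$ and $\delta\ge0$:
\begin{enumerate}
\item The run has halving time at most
\begin{equation}
M=C\,\chi\,\kappa/\beta.
\end{equation}
\item If $p=1$ and $\Gamma=J_0/(w_{\min}\sqrt\gamma)$, then for every $k\ge0$,
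\begin{equation}
J_k-\min J\le5\sqrt{\chi\Gamma}\;2^{-\lfloor k/M\rfloor/2}\,J_0.
\end{equation}
\end{enumerate}
Moreover, with probability at least $1-\beta$ there is a $\gamma_0>0$, depending on the data and on $w$, such that these conclusions hold for all $\gamma\in(0,\gamma_0)$ at once.
\end{theorem}

For $\delta=0$ we have $\chi=1$, so one rate serves all operators, measurements, smoothing constants and initial points of the given dimensions. Letting $\beta\to0$ shows that for almost every weight vector, every run converges linearly. The proof does not give an explicit value of $C$. In the convex case, the asymptotic rate does admit an explicit bound.

\begin{proposition}\label{prop:explicit}
In the sparse case with $p=1$, the minimizer is unique and regular. Let $\mu_0$ be the value of $\mu$ for $\delta=0$, so that $\mu\ge\mu_0/\chi$. Under Eq.~\eqref{eq:model},
\begin{equation}
\mathbb E\Big[\frac1{\mu_0}\Big]\le1+2N\kappa\log\Big(1+\frac{\|y\|^2}{2\bar w_{\min}\sqrt\gamma}\Big).
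\end{equation}
\end{proposition}

\subsection{Low-Rank Priors}
The weights of a low-rank prior do not act on singular vectors, so here we perturb $G$ instead. One may, for example, add independent noise that is uniform on $[0,1/\kappa]$ to the entries of any nominal operator. We consider complete and overcomplete transforms, for which $G$ is then almost surely injective.

\begin{theorem}\label{thm:lr}
Let $\ell cq\ge n$. There is a constant $C=C(n,\ell,c,q,p)$ with the following property. Let $A,y,\gamma$ and the ordered positive weights be arbitrary, and let $0<\beta<1$. Suppose that the entries of $G$ are independent, with densities at most $\kappa$. With probability at least $1-\beta$, simultaneously for all $x^0$, all $\delta\ge0$ and all choices of weight matrices, the run has halving time at most
\begin{equation}
M=C\Big(1+\frac{\kappa\|G\|_F}{\beta}\cdot\frac{L}{s_G}\Big),\qquad s_G=\omega_-\lambda_{\min}(G^\T G).
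\end{equation}
\end{theorem}

Compared with Eq.~\eqref{eq:old}, the Hessian eigenvalue at the unknown limit is replaced by a multiple of $s_G$. This quantity is known before the run starts and stays bounded away from zero as $\gamma\to0$. Hence $M=O(\gamma^{p/2-1})$.

\section{Sharpness of the Guarantees}
We first note that if a regular point exists, any bound $M$ that is valid for all initial points satisfies
\begin{equation}\label{eq:lower}
M\ge1/(4\mu).
\end{equation}
Indeed, let $v$ be an eigenvector associated with $\mu$, take $x^0=x^*+hv$, and let $h\to0$. For each fixed $k$ we get $x^k-x^*=h(1-\mu)^kv+o(h)$, so $\Delta_k/\Delta_0\to(1-\mu)^{2k}$. This limit lies in $(1/2,1)$ for $1\le k<1/(4\mu)$. Property (a) with $\eps=\Delta_0$ now gives Eq.~\eqref{eq:lower}. For $G=0$ we have $\mu=1/\chi$, so the factor $\chi$ in Theorem~\ref{thm:sparse} is needed.

\textbf{Exceptional weights.} Let $n=N=1$, $A=G=1$, $p<1$ and $f(x)=(x^2+\gamma)^{p/2}$. The function $f''$ attains a negative minimum at some $x^*$. Choose $w=-1/f''(x^*)$ and $y=x^*+wf'(x^*)$. Then $J$ is convex and analytic, $x^*$ is its unique minimizer, and $J''(x^*)=0$. The iteration map has derivative $1$ at $x^*$, so runs started at nearby points $x^0\ne x^*$ converge sublinearly. Linear convergence therefore cannot hold for all weights, even near a global minimizer.

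\textbf{Size of the perturbation.} Let $p=d=1$, $\delta=0$, $A=G=I_N$ and $y=\bar w=(1,\dots,1)$, with $t_j$ uniform on $[1,1+1/\kappa]$. The minimizer satisfies $w_jx_j/\eta_j=1-x_j$. As $\gamma\to0$, this forces $\eta_j\to0$ and $x_j/\eta_j\to1/w_j$. Hence
\[
\mu\le\frac{H_{jj}}{S_{jj}}=\frac{\eta_j+w_j(1-x_j^2/\eta_j^2)}{\eta_j+w_j}\longrightarrow1-w_j^{-2}<2(w_j-1).
\]
For $\beta\le1/4$, the event $\min_jw_j\le1+4\beta/(N\kappa)$ has probability at least $1-e^{-4\beta}\ge2\beta$. For small $\gamma$, Eq.~\eqref{eq:lower} thus gives $M\ge N\kappa/(32\beta)$ with probability greater than $\beta$. The factor $\kappa/\beta$ in Theorem~\ref{thm:sparse} is therefore optimal. Taking $\beta=1/4$ also gives $\mathbb E[1/\mu_0]\ge N\kappa/8$, which matches the factor $N\kappa$ in Prop.~\ref{prop:explicit}.

\textbf{Smoothing in the low-rank case.} Let $\ell=1$, $c=q=2$, $x\in\R^{2\times2}$, $A=I$, $\delta=0$ and $y=\diag(y_1,0)$, with $y_1$ large and fixed. For $G$ near $I$ we use the variable $Z=Gx$, which does not change $\mu$. Let $Z$ be a global minimizer, and let $(G,\gamma)\to(I,0)$. Then $Z\to\diag(\bar\sigma,0)$, where $\bar\sigma\ge y_1/2$ is the unique minimizer of $\frac12(\sigma-y_1)^2+w_1\sigma^p$ over $\sigma\ge0$.

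Write $f_j(\sigma)=w_j(\sigma^2+\gamma)^{p/2}$, with derivatives evaluated at $\sigma_j$. The gradient of the fidelity term tends to $\diag(\bar\sigma-y_1,0)$, so stationarity gives $f_2'\to0$. It follows that $\sigma_2=o(\sqrt\gamma)$, $f_2''>0$ and $\omega_2\sim pw_2\gamma^{p/2-1}$. In the singular bases of $Z$, the Hessian of $\phi$ is the quadratic form
\[
f_1''V_{11}^2+f_2''V_{22}^2+\frac{f_1'+f_2'}{2(\sigma_1+\sigma_2)}(V_{12}-V_{21})^2+\frac{f_1'-f_2'}{2(\sigma_1-\sigma_2)}(V_{12}+V_{21})^2.
\]
This follows by expanding $(\sigma_1\pm\sigma_2)^2=(Z_{11}\pm Z_{22})^2+(Z_{12}\mp Z_{21})^2$, where $\sigma_2$ carries the sign of $\det Z$. The last three coefficients are positive, and $f_1''>-1/2$ for large $y_1$. Since the Hessian of the fidelity term tends to $I$, the minimizer is regular. In the direction $V=e_2e_1^\T$, the form of $H$ stays bounded while that of $S$ is at least $\omega_2$. Thus $M=\Omega(\gamma^{p/2-1})$, uniformly for $G$ in a neighborhood of $I$, which matches Theorem~\ref{thm:lr}. A related slowdown of one-sided weights, in terms of the dimension, appears in~\cite{Kummerle2026}.

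\textbf{Zero weights.} In the sparse case, terms with zero weight can simply be dropped. In the low-rank case positivity is needed, even for Prop.~\ref{prop:basic}. Take $Z=\left(\begin{smallmatrix}x_1&x_2\\x_2&0\end{smallmatrix}\right)$, $Ax=x_2$, $y=1$, $w=(0,1)$ and $\delta>0$. Since $\sigma_2=(x_1^2/4+x_2^2)^{1/2}-|x_1|/2$, every stationary point lies on a coordinate axis. The minimum of $J$ on the axes exceeds $\inf J=\gamma^{p/2}$. All cluster points of a run are stationary, so a run started below that minimum tends to infinity.

\section{Conclusions}
We have shown that a small random perturbation of the prior turns the local guarantee for proximal IRLS into a global and non-asymptotic one, for all $0<p\le1$. The two families of priors behave differently. With sparse priors the smoothing constant costs only a logarithm, and conditioning affects the rate only through the proximal term. With low-rank priors and one-sided weights, a cost of order $\gamma^{p/2-1}$ is unavoidable.

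Two questions remain open. The constants in Theorems~\ref{thm:sparse} and~\ref{thm:lr} may grow very quickly with the dimension, and we do not know whether the polynomial bound of Prop.~\ref{prop:explicit} has a global counterpart. In addition, the perturbation in Theorem~\ref{thm:lr} does not preserve a convolutional structure of $G$, so a structured version would be of interest.

\appendix[Proofs of the Convergence Results]
We study the objective values taken at nearly stationary points, in the spirit of the near-critical values of Yomdin~\cite{Yomdin1983}. We show that at accuracy $\eps$ they fill a bounded number of intervals of length $O(\eps)$. By Eq.~\eqref{eq:descent}, each such interval can hold only a bounded number of iterates with $\Delta_k>\eps/2$.

We call a set or a map \emph{definable} if it is first-order definable, with real parameters, in the real field expanded by $t\mapsto t^{p/2}$ for $t>0$. The objective and the set of weight matrices are definable jointly in $x$ and in all the problem data. This structure is o-minimal and polynomially bounded~\cite{Miller1994}. We use the following facts, the first three of which can be found in~\cite{Dries1998}.
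\begin{enumerate}
\item[(F1)] In a definable family of subsets of $\R$, the number of connected components is uniformly bounded.
\item[(F2)] A definable family of nonempty sets admits a definable selection.
\item[(F3)] A definable set has a boundary of measure zero, and a definable function is $C^2$ near almost every point of its domain. In one variable it is piecewise $C^1$ and monotone, with finitely many pieces.
\item[(F4)] \emph{Preparation theorem}~\cite{Dries2002}. For a definable $f:\R^m\times\R\to\R$ there is a finite definable cover of $\R^{m+1}$, on each member of which
\[
f(a,t)=b(a)\,|t-t_0(a)|^r\,u(a,t),\qquad t\ne t_0(a),\qquad|u-1|<1/2.
\]
Here $b,t_0,u$ are definable, and the exponent $r\in\R$ depends only on the member.
\end{enumerate}
The quantities $J$, $S$ and $g$ depend on $(A,y)$ only through the Gram matrix of $[A\ y]$. We may therefore assume that $A$ has $n+1$ rows.

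\subsection{Convergence to a Stationary Point}
We prove Prop.~\ref{prop:basic}, following the argument of~\cite{Kurdyka1998}. If $J_k=J_\infty$ for some $k$, the run is constant from then on and $g_k=0$. Otherwise, for $v\in(J_\infty,J_0]$ select definably a pair $(x(v),W(v))$ that minimizes $\|g\|$ subject to $J(x)=v$. The minimum $\tau(v)$ exists by compactness.

By (F3), on some interval $(J_\infty,v_0)$ the function $\tau$ and the coordinates of $x(v)$ are $C^1$ and monotone. Since $0\le\tau(J_k)\le\|g_k\|\to0$, the function $\tau$ is nondecreasing there. Applying Eq.~\eqref{eq:maj} on both sides of $v$ gives $g(v)^\T x'(v)=1$. Hence $1/\tau\le\|x'\|$, which is integrable because the coordinates are monotone and bounded. For large $k$,
\[
\int_{J_{k+1}}^{J_k}\frac{dv}{\tau(v)}\ge\frac{\Delta_k}{2\|g_k\|}\ge\frac{\|g_k\|}{2L}\ge\frac{s}{2L}\|x^{k+1}-x^k\|.
\]
The run therefore has finite length. Any cluster point of the matrices $W_k$ is a weight matrix at the limit for which $g=0$. This proves the first item.

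Near a regular point, $x^{k+1}-x^*=(I-(S(x^*)+\delta I)^{-1}H)(x^k-x^*)+o(\|x^k-x^*\|)$. The matrix here is self-adjoint for the inner product defined by $H$. Its spectrum lies in $[0,1-\mu]$, because Eq.~\eqref{eq:maj} gives $H\preceq S(x^*)$. Since $J(x)-J(x^*)\sim\frac12\|x-x^*\|_H^2$, the second item follows.

\subsection{Two Auxiliary Lemmas}
\begin{lemma}\label{lem:count}
Let $(\V_\eps)_{\eps>0}$ be an increasing definable family of subsets of $\R$. Suppose that each $\V_\eps$ has at most $C_2$ components, all of length at most $T\eps$, and that $J_k\in\V_\eps$ whenever $\Delta_k\le\eps$. Then the run has halving time at most $C_2(4T+1)$.
\end{lemma}
\begin{proof}
The indices with $\eps/2<\Delta_k\le\eps$ have values $J_k\in\V_\eps$. By Eq.~\eqref{eq:descent}, these values are more than $\eps/4$ apart. Each component contains at most $4T+1$ of them, which proves (a).

For (b) we may assume that $J_k>J_\infty$ for all $k$. The definable function $\tau(v)=\min\{1,\inf\{\eps:v\in\V_\eps\}\}$ satisfies $0\le\tau(J_k)\le\Delta_k\to0$. By (F3), it is nondecreasing on some interval $(J_\infty,v_0)$. For large $k$ we thus have $(J_\infty,J_k]\subset\V_\eps$ for every $\eps>\Delta_k$. It follows that $J_k-J_\infty\le T\Delta_k\le2T(J_k-J_{k+1})$, which gives (b).
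\end{proof}

The next lemma produces a point at which all logarithmic derivatives are controlled. Obtaining derivative bounds from (F4) is a known device in Lipschitz stratification theory~\cite{Nguyen2016}.

\begin{lemma}\label{lem:good}
Let $\B_a\subset\R^P$ be a definable family, and let $F(a,t,\theta)$ be a definable vector-valued map, defined for $t\in\B_a$ and $\theta\in(0,1)$. There is a constant $C_0\ge2$, independent of $a$, $\kappa$ and $\beta$, with the following property. Suppose that $t$ has independent entries with densities at most $\kappa$, and that $\Pr(t\in\B_a)>\beta$. Then $\B_a\times(0,1)$ has an interior point near which $F(a,\cdot,\cdot)$ is $C^2$, and at which every component $f$ of $F$ satisfies
\begin{equation}\label{eq:good}
|\partial_\theta f|\le C_0|f|,\qquad|\partial_{t_i}f|\le C_0\frac\kappa\beta|f|\quad(1\le i\le P).
\end{equation}
\end{lemma}
\begin{proof}
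First let $f(a,t)$ be definable with $t\in\R$. For $K>0$, consider the set of points $t$ near which $f(a,\cdot)$ is $C^1$ and at which $|\partial_tf|>K|f|$. We claim that its measure is $O(1/K)$, uniformly in $a$.

By (F1), this set is a union of a bounded number of points and open intervals, each lying in one member of the cover in (F4). Let $I$ be a bounded open subinterval of one of these intervals. We have $b(a)\ne0$, since otherwise $f$ and $\partial_tf$ would vanish on $I$. So $f$ has no zero in $I$, and $\log|f|$ changes by at least $K|I|/3$ across the middle third of $I$. On the other hand $t_0(a)\notin I$, so $|t-t_0(a)|$ changes there by a factor of at most $2$. Thus $K|I|/3\le|r|\log2+\log3$, which proves the claim.

Now extend $F$ by zero, and draw $\theta$ uniformly and independently of $t$. By (F3) we may ignore the boundary of $\B_a$ and the points near which $F$ is not $C^2$. Apply the claim to each component and each variable, treating the other variables as parameters. Fubini's theorem gives a constant $C_1\ge1$ such that, conditionally on $t$, the first inequality in Eq.~\eqref{eq:good} fails for some $f$ with probability at most $C_1/C_0$. Likewise, the second fails for some $f$ and $i$ with total probability at most $C_1\beta/C_0$. For $C_0=2C_1$, the required points have probability at least $\frac12\Pr(t\in\B_a)-\frac\beta2>0$.
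\end{proof}

\subsection{Convergence Rate for Sparse Priors}
We prove Theorem~\ref{thm:sparse}. Write $\|u\|_S^2=u^\T Su$ and $\|g\|_*^2=g^\T S^{-1}g$, and set $h_j=\omega_jG_j^\T z_j$ and $E_j=\omega_j\eta_j^2$. At any point $x$, differentiation gives
\begin{equation}\label{eq:identities}
H:=\nabla^2J=S-(2-p)\sum_{j=1}^N\frac{h_jh_j^\T}{E_j},\qquad h_j=E_j\nabla\log\eta_j=w_j\frac{\partial g}{\partial w_j}.
\end{equation}
The gap between the majorizer and the Hessian thus lies exactly in the directions in which the weights move the gradient. The Cauchy--Schwarz inequality also gives
\begin{equation}\label{eq:dual}
\|A^\T\xi_1+G^\T\xi_2\|_*^2\le\|\xi_1\|^2+\xi_2^\T W^{-1}\xi_2
\end{equation}
for all $\xi_1,\xi_2$. In particular, $\|h_j\|_*\le\sqrt{E_j}$.

\emph{Step 1: the exceptional set.} Let $\V_\eps=\{J(x):\|g(x)\|_*^2\le\eps\}$. For the parameter $a=(A,G,y,\gamma,\bar w,T)$ with $T>0$, let $\B_a$ be the set of $t\in[1,2]^N$ for which some $\V_\eps$, $\eps>0$, contains an open interval of length $T\eps$. By (F2) we can select $\eps(t)>0$, $v(t)$ and $x(t,\theta)$, definably also in $a$, such that
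\begin{equation}\label{eq:selection}
J(x(t,\theta))=v(t)+\theta T\eps(t),\qquad\|g(x(t,\theta))\|_*^2\le\eps(t)
\end{equation}
for $t\in\B_a$ and $\theta\in(0,1)$. Here $J$, $g$ and $S$ are formed with the weights $t_j\bar w_j$. Let $C_0$ be the constant of Lemma~\ref{lem:good} for the map
\[
F=(x,\eta_1,\dots,\eta_N,\xi_1,\xi_2),\qquad\xi_1=AS^{-1}g,\qquad\xi_2=WGS^{-1}g.
\]
Since $T$ and all the data are part of $a$, this constant depends only on $n,N,d,p$.

Suppose that $\Pr(t\in\B_a)>\beta$. We bound $T$ by working at the point supplied by the lemma. Put $e=\sqrt\eps$, $K=2C_0\kappa/\beta\ge4$, $K_0=C_0$, and $K_i=K$ for $i\ge1$. Let $D_0=\partial_\theta$ and $D_i=t_i\partial_{t_i}$ denote total derivatives along the selection. Set $u_i=D_ix$, $r_i=D_ig$ and $h_0=0$.

We have $g=A^\T\xi_1+G^\T\xi_2$ and $\|\xi_1\|^2+\xi_2^\T W^{-1}\xi_2=\|g\|_*^2\le e^2$. Since $W$ is diagonal, the entrywise bounds on $D_i\xi_1$ and $D_i\xi_2$ can be inserted in Eq.~\eqref{eq:dual}. Together with Eq.~\eqref{eq:identities} and the bound on $D_i\eta_j$, this gives
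\begin{equation}\label{eq:three}
Hu_i=r_i-h_i,\qquad\|r_i\|_*\le K_ie,\qquad|h_j^\T u_i|\le K_iE_j
\end{equation}
for $0\le i\le N$ and $1\le j\le N$. The symmetry of $H$ then yields
\begin{equation}\label{eq:sym}
h_j^\T u_i=h_i^\T u_j+r_j^\T u_i-r_i^\T u_j.
\end{equation}
Let $m_i=\max_{j\ge1}|h_j^\T u_i|/\sqrt{E_j}$. By Eq.~\eqref{eq:identities}, $\|u_i\|_S^2\le u_i^\T(r_i-h_i)+2Nm_i^2$. Therefore
\begin{equation}\label{eq:ui}
\|u_i\|_S\le K_ie+\|h_i\|_*+\sqrt{2N}\,m_i.
\end{equation}

\emph{Step 2: derivatives with respect to the weights.} The energies $E_j$ may have very different sizes. We use Eq.~\eqref{eq:three} for the small ones and Eq.~\eqref{eq:sym} for the large ones. Define
\[
\Lambda=4\sqrt{2N}K,\qquad b_j=\max\{\sqrt{E_j},\Lambda e\},\qquad R=\max_{j\ge1}\|u_j\|_S/b_j,
\]
and let $i\ge1$ attain the last maximum. If $\sqrt{E_j}\le b_i$, then $|h_j^\T u_i|/\sqrt{E_j}\le Kb_i$. Otherwise $b_j=\sqrt{E_j}>b_i$, and Eqs.~\eqref{eq:three} and~\eqref{eq:sym} give
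\[
|h_j^\T u_i|\le KE_i+KeR(b_i+b_j)\le(Kb_i+2KeR)\sqrt{E_j}.
\]
Thus $m_i\le Kb_i+2KeR$. Substituting in Eq.~\eqref{eq:ui} and using $\Lambda e\le b_i$, we get $Rb_i\le(2+\sqrt{2N}K+R/2)\,b_i$. Hence $R\le4+2\sqrt{2N}K\le\Lambda$.

\emph{Step 3: the derivative along the interval.} If $\sqrt{E_j}\le\Lambda e$, then $|h_j^\T u_0|/\sqrt{E_j}\le C_0\Lambda e$. Otherwise $\|u_j\|_S\le\Lambda\sqrt{E_j}$ by Step~2, and Eq.~\eqref{eq:sym} with $i=0$ gives
\[
\frac{|h_j^\T u_0|}{\sqrt{E_j}}\le\frac{Ke\|u_0\|_S+C_0e\|u_j\|_S}{\sqrt{E_j}}\le\frac K\Lambda\|u_0\|_S+C_0\Lambda e.
\]
Eq.~\eqref{eq:ui} now gives $\|u_0\|_S\le C_0e+\frac14\|u_0\|_S+8NKC_0e$, so $\|u_0\|_S\le12NKC_0e$. Differentiating Eq.~\eqref{eq:selection} in $\theta$, we conclude that
\[
T\eps=g^\T u_0\le12NKC_0\,\eps=24NC_0^2\frac\kappa\beta\,\eps.
\]
For $T=25NC_0^2\kappa/\beta$ we must therefore have $\Pr(t\in\B_a)\le\beta$.

\emph{Step 4: conclusion.} Fix this $T$ and let $t\notin\B_a$, a condition that involves neither $x^0$ nor $\delta$. By (F1), the number of components of $\V_\eps$ is bounded by some $C_2(n,N,d,p)$. Since $\|g_k\|_*^2\le\chi\Delta_k$, Lemma~\ref{lem:count} applies to the family $(\V_{\chi\eps})$. It gives halving time at most $C_2(4\chi T+1)$, which proves the first item.

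Let $p=1$ and let $x^*$ minimize $J$. For any $i$ we have $\|A(x^i-x^*)\|^2\le8J_0$, and
\[
\sum_j\frac{w_j}{\eta_j^i}\|z_j^i-z_j^*\|^2\le\frac{\big(\sum_jw_j(\eta_j^i+\eta_j^*)\big)^2}{w_{\min}\sqrt\gamma}\le4\Gamma J_0.
\]
As $\Gamma\ge1$, it follows that $\|x^i-x^*\|_{S_i}^2\le12\Gamma J_0$. For $i\le k$, monotonicity and convexity give
\[
J_k-\min J\le g_i^\T(x^i-x^*)\le(12\chi\Gamma J_0\Delta_i)^{1/2}.
\]
The second item now follows from Eq.~\eqref{eq:count}.

Finally, for each $t$ the indicator of $t\in\B_a$ is eventually constant as $\gamma\downarrow0$, by (F1). By dominated convergence, its limit equals $1$ with probability at most $\beta$. This completes the proof of Theorem~\ref{thm:sparse}.

\subsection{Explicit Asymptotic Rate}
We prove Prop.~\ref{prop:explicit} by averaging over one weight at a time, as in Wegner's estimate~\cite{Wegner1981}. For $p=1$,
\[
H=A^\T A+\sum_j\omega_jG_j^\T(I-z_jz_j^\T/\eta_j^2)G_j\succ0.
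\]
The minimizer is therefore unique, regular and smooth in $t$, with $t_j\partial_{t_j}x^*=-H^{-1}h_j$. By Eq.~\eqref{eq:identities},
\[
\frac1{\mu_0}-1\le\tr\big(H^{-1}(S-H)\big)=\sum_j\frac{h_j^\T H^{-1}h_j}{E_j}=\sum_j\big(-t_j\partial_{t_j}\log\eta_j^*\big),
\]
and every term of the last sum is nonnegative. From $J(x^*)\le J(0)$ we get $\sqrt\gamma\le\eta_j^*\le\sqrt\gamma+\|y\|^2/(2\bar w_{\min})$. We integrate the $j$-th term in $t_j$, using that $t_j\le2$ and that its density is at most $\kappa$. The expectation of this term is then at most $2\kappa\log(1+\|y\|^2/(2\bar w_{\min}\sqrt\gamma))$. Summing over $j$ completes the proof.

\subsection{Convergence Rate for Low-Rank Priors}
We prove Theorem~\ref{thm:lr}. Now $t$ lists the $P=\ell cqn$ entries of $G$, and $a=(A,y,w,\gamma,T)$. Let $\V_{\eps,\lambda}$ be the set of values $J(x)$ for which some weight matrix at $x$ satisfies $\|g\|^2\le\eps$ and $G^\T WG\succeq\lambda I$. Let $\B_a$ be the set of injective $G$ for which some $\V_{\eps,\lambda}$, with $\eps,\lambda>0$, contains an open interval of length $T\|G\|_F\,\eps/\lambda$.

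By (F2) we select $\eps,\lambda,v$ as functions of $(a,G)$, and $x,W$ as functions of $(a,G,\theta)$, such that
\begin{equation}\label{eq:sel2}
J(x)=v+\theta T\|G\|_F\,\eps/\lambda,\qquad\|g\|^2\le\eps,\qquad G^\T WG\succeq\lambda I.
\end{equation}
Let $\pi=WGx$, and let $\sigma$ list all the singular values $\sigma_{ij}$. Let $C_0$ be the constant of Lemma~\ref{lem:good} for $F=(x,g,\pi,\sigma)$. Suppose that $\Pr(G\in\B_a)>\beta$, and work at the point supplied by the lemma. A dot denotes $\partial_\theta$.

Near this point $\phi(Gx)$ is a $C^2$ function of $(t,\theta)$, because $\sigma$ is. By Lemma~\ref{lem:maj}, at each point of the neighborhood this function is touched from above by the quadratic bound formed there. Hence $d\phi=\pi^\T d(Gx)$ along the selection, even at repeated singular values. With $Y=\pi x^\T$, whose entries we index like those of $G$, we obtain
\[
\dot J=g^\T\dot x,\qquad\partial_{t_i}J=g^\T\partial_{t_i}x+Y_i.
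\]
Equating mixed derivatives gives $\dot Y_i=(\partial_{t_i}g)^\T\dot x-\dot g^\T\partial_{t_i}x$. By Eq.~\eqref{eq:good},
\begin{equation}\label{eq:Y}
\|\dot Y\|_F\le b\|x\|,\qquad b=2\sqrt P\,C_0^2\frac\kappa\beta\sqrt\eps.
\end{equation}
Since $\dot J>0$ and $\|\dot x\|\le C_0\|x\|$, we have $x\ne0$. We write $\dot x=\alpha x+u$ with $u\perp x$, and bound the two parts separately. We will use the identities
\[
\rho:=\langle Y,G\rangle=\pi^\T Gx=\sum_{i,j}\omega_{ij}\sigma_{ij}^2\ge\lambda\|x\|^2,\qquad\|\pi\|^2=\sum_{i,j}\omega_{ij}^2\sigma_{ij}^2.
\]

For the orthogonal part, $\dot Yu=\pi\|u\|^2$, so Eq.~\eqref{eq:Y} gives $\|\pi\|\|u\|\le b\|x\|$. The lower bound on $\rho$ gives $\|\pi\|\ge\lambda\|x\|/\|G\|_F$. Hence $\|u\|\le b\|G\|_F/\lambda$.

For the radial part, recall that the vector of singular values is positively homogeneous and $1$-Lipschitz for the Frobenius norm~\cite{Mirsky1960}. Therefore $\|\dot\sigma-\alpha\sigma\|\le\|Gu\|$. Differentiating the sum that defines $\rho$ gives
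\[
\dot\rho=\sum_{i,j}\psi_{ij}\omega_{ij}\sigma_{ij}\dot\sigma_{ij},\qquad\psi_{ij}=2-(2-p)\frac{\sigma_{ij}^2}{\sigma_{ij}^2+\gamma}\in[p,2].
\]
Since also $\dot\rho=\langle\dot Y,G\rangle$, we get
\[
p|\alpha|\rho\le|\dot\rho|+2\|\pi\|\|Gu\|\le3b\|G\|_F\|x\|,
\]
and thus $|\alpha|\|x\|\le3b\|G\|_F/(p\lambda)$.

Together, the two bounds give $\|\dot x\|\le4b\|G\|_F/(p\lambda)$. By Eq.~\eqref{eq:sel2}, $T\|G\|_F\,\eps/\lambda=g^\T\dot x\le\sqrt\eps\|\dot x\|$, so $T\le8\sqrt PC_0^2\kappa/(p\beta)$. For $T=9\sqrt PC_0^2\kappa/(p\beta)$ we must therefore have $\Pr(G\in\B_a)\le\beta$.

Let $G\notin\B_a$ be injective. Along any run, $\Delta_k\le\eps$ implies $J_k\in\V_{L\eps,s_G}$. By (F1), these sets have at most $C_2(n,\ell,c,q,p)$ components. Lemma~\ref{lem:count} gives halving time at most $C_2(1+4T\|G\|_FL/s_G)$, which completes the proof of Theorem~\ref{thm:lr}.

\end{document}
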